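# LIMITS OF LINEAR PROGRAMMING PROCEDURES FOR THE CIRCULAR LAYOUT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Circular Layout Problem* (CLP), $n$ stations are assigned to sites on a one-way loop so as to minimize the sum of flows times distances. Bozer and Rim (1989) state that a linear program with $O(n^3)$ constraints solves the CLP whenever the sites are equally spaced or flow is conserved. We show that this statement is incorrect. For conserved flow, we then determine to within a factor $O(\log\log n)$ the best integrality gap that a relaxation of polynomial size can have.

Our main result concerns every LP relaxation whose constraints do not depend on the flows. If it has at most $n^k$ inequalities ($k\ge1$), its gap is $\Omega(\log n/\min\{k,\log(k\log n)\})$. This holds for any spacing of the sites, already for conserved 0–1 flows, and with no complexity assumption. Thus polynomial size forces a gap of $\Omega(\log n)$, and a constant gap $\alpha$ requires $\exp(n^{\Omega(1/\alpha)})$ inequalities. By a theorem of Seymour, the Bozer–Rim relaxation has gap $O(\log n\log\log n)$ when flow is conserved.

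---

Discrete layout problems are usually formulated as quadratic assignment problems, and procedures that solve them depend on good lower bounds. When the sites lie on a one-way loop, the distances have a simple structure, and one may hope that a small linear program gives a very good bound.

The main theorem of Bozer and Rim (1989) asserts that such a program, called $LP^*$, is exact. That theorem cannot be strengthened as stated, because it fails for seven stations. The question behind it remains: how close to the optimum can a linear program of a given size come?

In this paper we prove a trade-off between size and accuracy for all relaxations with flow-independent constraints, whatever variables they use. For conserved flow it shows that $LP^*$ is nearly the best relaxation of polynomial size: no other improves its worst-case ratio by more than a factor $O(\log\log n)$.

## 1. PROBLEM DESCRIPTION AND APPLICATIONS

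Consider $n$ stations and $n$ distinct sites on a loop of length $C$, served by a conveyor or by vehicles that travel clockwise. The *flow matrix* $F=(f_{ij})$ gives the amount $f_{ij}\ge0$ to be moved from station $i$ to station $j$. A *layout* $S$ places one station at each site. With $d_{ij}(S)$ denoting the clockwise distance from $i$ to $j$, its cost is
$$Z(F,S)=\sum_{i\ne j}f_{ij}\,d_{ij}(S).$$
Let $Z^*(F)$ be the minimum cost. Flow is *conserved* if in-flow equals out-flow at every station. In the *Equi-Distance CLP* (ED-CLP), adjacent sites are one unit apart.

Fix the sites and a class of flow matrices. An *LP relaxation* for this class consists of a polyhedron $P$, a point $p(S)\in P$ for every layout, and an affine function $c_F$ for every $F$ in the class, such that
$$c_F(p(S))=Z(F,S).$$
The polyhedron may have any dimension and may depend on the sites, but not on $F$. Its *size* is the number of inequalities that describe it; equations are not counted. The relaxation gives the lower bound $Z_P(F)=\inf_P c_F$. Its *gap* is the least $\alpha\ge1$ such that $Z^*(F)\le\alpha Z_P(F)$ throughout the class, and is infinite if there is no such $\alpha$.

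This is the model of Chan, Lee, Raghavendra and Steurer (2013). It includes $LP^*$, the linearizations of the quadratic assignment problem that use product variables, and any strengthening of these by a fixed family of valid inequalities. All logarithms below are natural.

## 2. LITERATURE REVIEW

Afentakis (1989) shows that a loop layout problem is NP-complete. With conserved flow, the CLP is the minimum feedback arc set problem in a weighted Eulerian digraph, which is NP-hard (Perrot and Pham 2013). Hungerländer et al. (2020) solve a related circular layout model as a linear ordering problem. The ED-CLP is also known as directed circular arrangement. Liberatore (2002) approximates it within $\tilde O(\sqrt n)$, and Naor and Schwartz (2010) within $O(\log n\log\log n)$.

Seymour (1995) bounds the gap of the cycle-covering relaxation of feedback problems by $O(\log n\log\log n)$. His paper also contains an example, found with Alon, that has gap $\Omega(\log n)$ for this particular relaxation. In general digraphs, constant-factor approximation of feedback problems is hard under the Unique Games Conjecture (Guruswami, Manokaran and Raghavendra 2008). A recent preprint (OpenAI 2026) shows it to be NP-hard.

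Lower bounds for all linear programs originate with Yannakakis (1991). By Maksimenko (2017) and Kaibel and Weltge (2015), every *exact* description of the linear ordering polytope has exponential size. For approximation, Charikar, Makarychev and Makarychev (2009) show that a gap of $2-\epsilon$ for maximum acyclic subgraph survives polynomially many Sherali–Adams levels. Ghosh and Tulsiani (2016) show that, for a fixed constraint satisfaction problem, gaps of the basic LP survive $\Omega(\log n/\log\log n)$ levels. Chan et al. (2013) and Kothari, Meka and Raghavendra (2017) convert Sherali–Adams gaps for constraint satisfaction problems into bounds on the size of arbitrary relaxations.

We know of no published logarithmic lower bound that covers all polynomial-size relaxations of the CLP or of feedback arc set. The main step in our proof is Theorem 3. For $r$ levels on a sparse graph with $m$ vertices, the vector-rounding method of Charikar et al. violates an edge with probability of order $\sqrt{\log(r\log m)/\log m}$. Theorem 3 avoids the square root by an exact cancellation, and it allows the growing number of labels that an ordering problem needs. Standard tools are credited where they are used.

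## 3. THE CIRCULAR LAYOUT PROBLEM

We first examine $LP^*$. We then construct a flow network on which every layout is costly, although layouts appear cheap when only a few stations are inspected at a time. Finally we pass from this network to arbitrary relaxations.

### 3.1. The Equi-Distance CLP

Up to the removal of redundant variables and rows, $LP^*$ minimizes $\sum f_{ij}d_{ij}$ subject to
$$\sum_{j\ne i}d_{ij}=\frac{n(n-1)}2,\qquad d_{ij}+d_{ji}=n,\qquad d_{ik}\le d_{ij}+d_{jk}\le d_{ik}+n,\qquad d_{ij}\ge0, \tag{1}$$
for all distinct $i,j,k$. The fractional points below adapt the "fences" of Grötschel, Jünger and Reinelt (1985).

**Theorem 1.** $LP^*$ does not solve the ED-CLP for $n=7$. If flow need not be conserved, its gap is $\Omega(n)$ for infinitely many $n$.

**Proof.** Take a simple bipartite graph on the stations, and send one unit along each edge from the first side to the second. Put $s_{ij}=f_{ij}-f_{ji}$, $b_i=\sum_j s_{ij}$, and
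$$d_{ij}=\frac n2(1-s_{ij})+\frac{b_i-b_j}2 .$$
The equations in (1) hold because $\sum_i b_i=0$. There is no directed path of two arcs, so $|s_{ij}+s_{jk}+s_{ki}|\le1$. Hence $n\le d_{ij}+d_{jk}+d_{ki}\le2n$, which is the third constraint. On an arc, $d_{ij}$ is the mean of the degrees of its ends. Together with $|b_i-b_j|\le n$, this gives $d\ge0$. So $d$ is feasible.

For $n=7$, use the arcs $u_i\to v_j$ with $i\ne j$ in $\{1,2,3\}$, and one idle station. The point $d$ has value 12. Given a layout, list the other stations clockwise from the idle one. Let $a$ be the number of arcs that point backward in the list, and $a'$ the number of indices $i$ with $v_i$ before $u_i$. The positions of the $v$'s sum to $9-2(a+a')$ more than those of the $u$'s. Therefore
$$Z=2\,(9-2a-2a')+7a=18+3a-4a'.$$
If $i$ and $j$ are both counted by $a'$, then $u_i\to v_j$ or $u_j\to v_i$ points backward. Thus $a\ge\binom{a'}2$, and $Z\ge13$ for each $a'\in\{0,1,2,3\}$.

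Next, there are infinitely many simple cubic bipartite graphs with second eigenvalue at most $2\sqrt2$ (Marcus, Spielman and Srivastava 2015). Every bisection of such a graph cuts $\Omega(n)$ edges. The point $d$ has value $9n/2$. In any layout, each of the $n/2$ pairs of opposite unit segments defines a bisection, and so carries $\Omega(n)$ flow. Hence $Z^*=\Omega(n^2)$. ■

This refutes Theorem 5 of Bozer and Rim. The error is in the proof of their Lemma 5, which takes the coefficients of a linear dependence among precedence rows to be equal in magnitude. Their Lemma 1 establishes this only for the four rows of a single quadruplet.

### 3.2. The Conserved-Flow CLP

From here on the sites may be spaced arbitrarily. The two results of this subsection follow from known facts.

**Lemma 1.** List the stations clockwise from site 1. If flow is conserved, then $Z(F,S)$ equals $C$ times the total flow that goes backward in the list.

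**Proof.** Let $t_i\in[0,C)$ be the position of station $i$, measured from site 1. Then $d_{ij}=t_j-t_i+C\,\mathbf 1[t_j<t_i]$, and conservation gives $\sum f_{ij}(t_j-t_i)=0$. ■

Hence $LP^*$, with its objective multiplied by $C/n$, is a relaxation for conserved flows at any spacing.

**Theorem 2.** For conserved flows, this relaxation has gap $O(\log n\log\log n)$.

**Proof.** We use Seymour's theorem in the weighted form of Even, Naor, Schieber and Sudan (1998): if nonnegative lengths $x_{ij}$ give every directed cycle on $n$ vertices length at least 1, then some linear order has backward flow $O(\log n\log\log n)\sum f_{ij}x_{ij}$. By (1), the lengths $x_{ij}=d_{ij}/n$ satisfy the triangle inequality and $x_{ij}+x_{ji}=1$, so they qualify. Apply Lemma 1. ■

### 3.3. A Sparse Flow Network

Let $m$ exceed a suitable absolute constant, and put $\ell=\lfloor(\log m)/100\rfloor$. Write $v(U)$ and $e(U)$ for the numbers of vertices and edges of a graph $U$. Random graphs with properties like the following were used by Arora, Bollobás, Lovász and Tourlakis (2006).

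**Lemma 2.** There is a simple graph $H$ on $V=\{1,\dots,m\}$, with even degrees and at most $21m$ edges, such that:

(a) every cycle has more than $3\ell$ edges;

(b) every subgraph $U$ with $v(U)\le\sqrt m$ has $e(U)-v(U)\le v(U)/(3\ell)$;

(c) every set of $\lfloor m/2\rfloor$ vertices is joined to its complement by at least $2m$ edges.

**Proof.** See Appendix.

Orient $H$ so that in-degree equals out-degree at every vertex. Every cut is then crossed equally often in both directions. By (c), *every linear order of $V$ has at least $m$ backward arcs*. In what follows, paths, cycles and degrees refer to the undirected graph.

Define $\pi(U)=\ell\,(e(U)-v(U))-v(U)$. By (b),
$$-(\ell+1)\,v(U)\le\pi(U)\le-\tfrac23\,v(U)\qquad\text{whenever } v(U)\le\sqrt m. \tag{2}$$
An *ear* of $U$ is a path of positive length whose ends lie in $U$ and whose edges and inner vertices do not. Adding an ear with $j$ edges increases $\pi$ by $\ell-j+1$. A path that joins two vertices of $U$ either lies in $U$ or contains an ear of $U$.

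For $A\subseteq V$ with $|A|\le m^{1/4}$, a *closure* of $A$ is a subgraph that maximizes $\pi$ among those that contain $A$ and have at most $\sqrt m$ vertices. Closures of this general kind are standard in work on hierarchies (see Benabbas, Georgiou, Magen and Tulsiani 2012).

**Lemma 3.** Let $W$ be a closure of $A$.

(a) $v(W)\le3\ell|A|$ and $e(W)-v(W)\le|A|$.

(b) $W$ has no ear with at most $\ell$ edges.

(c) Every vertex of $W$ outside $A$ has degree at least 2 in $W$, and no component of $W$ is a cycle disjoint from $A$.

Moreover, a single edge is a closure of its two ends.

**Proof.** The edgeless graph on $A$ shows that $\pi(W)\ge-(\ell+1)|A|$. So (a) follows from (2) and Lemma 2(b). Adding an ear excluded by (b), or deleting a vertex or component excluded by (c), would increase $\pi$.

A single edge has $\pi=-\ell-2$. A competing subgraph with $e<v$ has $\pi\le-\ell-2$. One with $e\ge v$ contains a cycle, so $v>3\ell$ and $\pi<-2\ell$ by (2). ■

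Let $G$ be a graph in which every vertex outside a set $N$ has degree at least 2. Call a vertex a *node* if it lies in $N$ or has degree at least 3. The edges of $G$ split into cycles without nodes and *threads*. A thread runs from a node to a node, possibly the same one, and has no node in its interior.

**Lemma 4.** The number of threads is at most $3\,(e(G)-|V(G)\setminus N|)$.

**Proof.** Suppose there are $T$ threads and $b$ nodes outside $N$. Then $e(G)-|V(G)\setminus N|=T-b$. Counting the ends of threads gives $3b\le2T$. ■

### 3.4. Locally Consistent Layouts

Fix an odd prime $q$ with $\log m\le q\le2\log m$, and let $\omega=\exp(2\pi i/q)$. We regard $z\in\mathbb Z_q^V$ as an assignment of the vertices to $q$ consecutive sectors of the loop. For an arc $e=(u,v)$ put
$$\xi_e=z_v-z_u-1 .$$
Thus $\xi_e=0$ means that $e$ advances by exactly one sector. Expectations are taken over uniform $z$.

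Given $\epsilon\in[0,1]$, put $\rho=1-\epsilon$ and
$$w_j(\zeta)=1-\rho^j+q\rho^j\,\mathbf 1[\zeta=0]=1+\rho^j\sum_{b\ne0}\omega^{b\zeta}\qquad(\zeta\in\mathbb Z_q).$$
This is the density, relative to the uniform law, of a variable that is set to 0 with probability $\rho^j$ and is otherwise uniform.

A real function $\mu$ on $\mathbb Z_q^V$ is an *$(r,\epsilon)$-pseudo-density* if
$$\mathbb E[\mu\mid z_A]\ge0\ \text{ for all }|A|\le r,\qquad \mathbb E[\mu\mid z_u,z_v]=w_1(\xi_e)\ \text{ for every arc }e=(u,v). \tag{3}$$
The second condition implies $\mathbb E\mu=1$. The constant function 1 is an $(r,1)$-pseudo-density. Our aim is to make $\epsilon$ small.

For $\phi\in\mathbb Z_q^{E(H)}$, let $\operatorname{supp}\phi$ be the subgraph formed by the edges with $\phi_e\ne0$. Let $|\phi|$ be the number of these edges, and put $\chi_\phi=\omega^{\sum_e\phi_e\xi_e}$. Call $\phi$ *balanced* at a vertex if its sums over the entering and the leaving arcs agree modulo $q$. Then
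$$\mathbb E[\chi_\phi\mid z_A]=\begin{cases}\chi_\phi&\text{if $\phi$ is balanced at every vertex outside $A$,}\\0&\text{otherwise.}\end{cases}\tag{4}$$
A vertex at which $\phi$ is balanced cannot have degree 1 in $\operatorname{supp}\phi$.

The first construction serves for small $r$.

**Lemma 5.** If $r$ is an integer with $2\le r<\ell/6$, there is an $(r,\epsilon)$-pseudo-density with $\epsilon\le6r/\ell$.

**Proof.** Let $\psi(x)=\max\{0,1-x/\ell\}^{6r}$ and $\mu=\sum_\phi\psi(|\phi|)\chi_\phi$. This function is real, by the symmetry $\phi\mapsto-\phi$. Let $|A|\le r$, and let $W$ be a closure of $A$. By Lemmas 3 and 4 with $N=A$, the edges of $W$ split into at most $6r$ threads.

If $\phi$ is balanced outside $A$ and $|\phi|<\ell$, its support is a forest with all leaves in $A$. By Lemma 3(b), this forest lies in $W$. Also, for any $\phi$ that is supported in $W$ and balanced outside $A$, the support is a union of threads.

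For a set $O$ of threads, let $\lambda(O)$ be their total length, and put
$$p_O=\sum_{T\supseteq O}(-1)^{|T\setminus O|}\,\psi(\lambda(T)).$$
This is an alternating difference of $\psi$ of some order $j\le6r$. It is therefore an iterated integral of $(-1)^j\psi^{(j)}\ge0$, and so $p_O\ge0$. Möbius inversion gives $\sum_{O\supseteq T}p_O=\psi(\lambda(T))$. By (4),
$$\mathbb E[\mu\mid z_A]=\sum_O p_O\;\mathbb E\Big[\prod_{e\text{ in }O}q\,\mathbf 1[\xi_e=0]\ \Big|\ z_A\Big]\ge0 .$$
Taking $W$ to be a single edge gives the second condition in (3), with $\rho=\psi(1)\ge1-6r/\ell$. ■

For large $r$ we start from $\prod_e w_1(\xi_e)=\sum_\phi\rho^{|\phi|}\chi_\phi$. We multiply each coefficient by a factor $\Phi(\phi)$ that has two properties. It vanishes on every balanced term that leaves a closure, and it changes the density on the closure very little. Put
$$\beta=\lceil9\log\log m\rceil,\qquad s=\Big\lfloor\frac{\ell}{80(\beta+1)}\Big\rfloor,\qquad t=2(\beta+1)s,\qquad K=r\log m,\qquad \epsilon=\frac{200\log K}{t}. \tag{5}$$
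Through Lemma 10, assume that $r\ge2$ and $\epsilon\le1/2$. For large $m$,
$$\ell/50\le t\le\ell/40,\qquad \epsilon s\ge10,\qquad \max\{q,1/\epsilon\}\le K\le m^{1/4}.$$
By Lemma 3(a), a closure of at most $r$ vertices has at most $K$ vertices and at most $K$ edges.

A *route* is a path with a direction of travel, which need not agree with the directions of its arcs.

**Lemma 6.** There is a family of routes with $t$ edges each, called *windows*, such that:

(a) distinct windows that occur along a route, in its direction, start at least $s$ edges apart;

(b) every route with $2t$ edges contains a window in its direction.

**Proof.** See Appendix.

A *labelled window* is a window with a label $a\in\{1,\dots,(q-1)/2\}$. A set $\mathcal P$ of labelled windows is *admissible* if each component of its union is a path or a cycle, and all windows in that component have the same direction along it and the same label. The empty set is admissible, and so is every subset of an admissible set.

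Cut each component at the starting vertices of the windows of $\mathcal P$. In a path component, also cut off the first edge and the last edge. The resulting *pieces* inherit a direction and a label, and each has at most $t$ edges. Apart from the two end edges of a path, a component has as many pieces as windows, and each of them has at least $s-1$ edges.

Let $J$ be a piece with $j$ edges and label $a$. Put $\sigma_e=1$ if $J$ follows the arc $e$, and $\sigma_e=-1$ if it opposes it. Define
$$\xi_J=\sum_{e\in J}\sigma_e\xi_e,\qquad \gamma_J=\frac{\rho^j\,\omega^{a\xi_J}}{w_j(\xi_J)},\qquad\text{so that}\qquad|\gamma_J|\le\frac{\rho^j}{1-\rho^j}. \tag{6}$$
Treating the $\xi_e$ as free variables, define numbers $\tau_J(\phi)$ by the Fourier expansion
$$\gamma_J\prod_{e\in J}w_1(\xi_e)=\sum_{\phi\in\mathbb Z_q^{E(J)}}\rho^{|\phi|}\,\tau_J(\phi)\,\chi_\phi . \tag{7}$$
Under the density $\prod_{e\in J}w_1(\xi_e)$, the sum $\xi_J$ has density $w_j$. Hence the coefficient of $\omega^{b\xi_J}$ in (7) is $\rho^j\,\mathbf 1[a=b]$. In other words, for every $b\in\mathbb Z_q$,
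$$\tau_J(\phi)=\mathbf 1[a=b]\qquad\text{if }\phi_e=\sigma_eb\text{ for all }e\in J. \tag{8}$$
In particular, $\tau_J(0)=0$. For $\phi\in\mathbb Z_q^{E(H)}$, let $\tau_{\mathcal P}(\phi)$ be the product of $\tau_J(\phi|_J)$ over the pieces of $\mathcal P$. Set
$$\Phi(\phi)=\sum_{\mathcal P\text{ admissible}}(-1)^{|\mathcal P|}\,\tau_{\mathcal P}(\phi),\qquad \mu=\operatorname{Re}\sum_{|\phi|\le K}\rho^{|\phi|}\,\Phi(\phi)\,\chi_\phi . \tag{9}$$
The next four lemmas show that $\mu$ satisfies (3).

**Lemma 7.** Suppose that $U\supseteq\operatorname{supp}\phi$ has no ear with at most $2t$ edges. If $\tau_{\mathcal P}(\phi)\ne0$, then every window of $\mathcal P$ lies in $U$.

**Proof.** Since $\tau_J(0)=0$, every piece contains an edge of $\operatorname{supp}\phi$. This applies also to the end edges of the path components. So every edge of the union that is not in $\operatorname{supp}\phi$ lies on a path with fewer than $2t$ edges that joins two vertices of $\operatorname{supp}\phi$. Such a path lies in $U$. ■

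**Lemma 8.** Let $W$ be a closure of at most $r$ vertices. Suppose that $|\phi|\le K$, that $\phi$ is balanced outside $V(W)$, and that $\operatorname{supp}\phi\not\subseteq W$. Then there exist:

(a) a subgraph $U\supseteq\operatorname{supp}\phi$ that has no ear with at most $2t$ edges;

(b) a path $\Theta\subseteq\operatorname{supp}\phi$ with $10t$ edges, all of whose vertices lie outside $W$ and have degree 2 in $U$.

**Proof.** Start from $W\cup\operatorname{supp}\phi$, which has $v_0\le3K$ vertices, and add ears with at most $2t$ edges as long as possible. Each addition increases $\pi$ by at least $\ell/2$. After $5v_0$ additions we would have $\pi>0$ with at most $v_0(1+10t)\le\sqrt m$ vertices, contrary to (2). So the process stops at a subgraph $U$ that satisfies (a) and has $v(U)\le\sqrt m$.

At every stage, the vertices outside $W$ have degree at least 2. Hence each end of an added ear lies in $W$ or has degree at least 3 in $U$.

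Let $G$ be the nonempty graph formed by the edges of $U$ that are not in $W$. Take $N=V(W)$, and put
$$j=e(G)-\big(v(U)-v(W)\big).$$
Since $W$ is a closure, $\pi(U)\le\pi(W)$. This says that $\ell j\le v(U)-v(W)$.

If $G$ has a cycle without nodes, that cycle has more than $3\ell$ edges. Otherwise $G$ consists of $T\ge1$ threads, and $T\le3j$ by Lemma 4. Then $e(G)\ge\ell j\ge\ell T/3$, so some thread has at least $\ell/3\ge10t+2$ edges. In either case there is a path $\Theta$ with $10t$ edges whose vertices lie outside $W$ and have degree 2 in $U$.

The path $\Theta$ is longer than any added ear. If it contained an edge of one, it would contain an end of that ear, which is impossible. Thus $\Theta\subseteq\operatorname{supp}\phi$. ■

**Lemma 9.** Under the hypotheses of Lemma 8, $\Phi(\phi)=0$.

**Proof.** Take $U$ and $\Theta$ from Lemma 8. By balance, $\phi$ carries a constant nonzero amount $a$ along $\Theta$. Since $q$ is odd, we can direct $\Theta$ so that $a\in\{1,\dots,(q-1)/2\}$. By Lemma 6(b), the middle $2t$ edges of $\Theta$ contain a window $P_0$ in this direction. Give it the label $a$.

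Let $\mathcal P$ be admissible with $\tau_{\mathcal P}(\phi)\ne0$. By Lemma 7, its windows lie in $U$. Put $\mathcal P^+=\mathcal P\cup\{P_0\}$ and $\mathcal P^-=\mathcal P\setminus\{P_0\}$. We claim that both sets are admissible and that $\tau_{\mathcal P^+}(\phi)=\tau_{\mathcal P^-}(\phi)$.

Consider a piece of $\mathcal P$ that contains a vertex of $P_0$. It has at most $t$ edges and lies in $U$, so it lies in $\Theta$. Its factor is nonzero. By (8), it has the direction of $\Theta$ and the label $a$; the opposite direction would require the label $-a$, which is not allowed. All edges of $U$ at vertices of $P_0$ belong to $\Theta$. It follows that $\mathcal P^+$ is admissible, and hence so is $\mathcal P^-$.

Let $Q$ be the component of $\mathcal P^+$ that contains $P_0$. The unions of $\mathcal P^+$ and $\mathcal P^-$ differ only inside $P_0$. Their cutting points differ only on $P_0$ or one edge away from it along $Q$. So a piece that belongs to just one of the two sets lies in $Q$, within $t+1$ edges of $P_0$. This part of $Q$ runs along $\Theta$, in its direction, with label $a$. By (8), every such piece has factor 1. The claim follows.

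Adding or removing $P_0$ therefore pairs the nonzero terms of $\Phi(\phi)$, and the two terms of each pair cancel. ■

**Lemma 10.** The function $\mu$ in (9) is an $(r,\epsilon)$-pseudo-density.

**Proof.** Let $|A|\le r$, and let $W$ be a closure of $A$. By (4) and Lemma 9, only terms with $\operatorname{supp}\phi\subseteq W$ survive conditioning on $z_{V(W)}$. All such $\phi$ occur in (9), because $e(W)\le K$. For these $\phi$, Lemmas 3(b) and 7 show that only sets $\mathcal P$ lying in $W$ contribute to $\Phi$. The pieces of $\mathcal P$ are edge-disjoint, so (7) gives
$$\mathbb E[\mu\mid z_{V(W)}]=\prod_{e\in W}w_1(\xi_e)\cdot\operatorname{Re}\sum_{\mathcal P\text{ in }W}(-1)^{|\mathcal P|}\prod_{J\text{ piece of }\mathcal P}\gamma_J . \tag{10}$$
The empty set contributes 1 to the sum. We bound the other terms in absolute value.

First let $\mathcal P$ have a single component, with $L$ edges, where $t\le L\le K$. By Lemma 6(a), at most $L/s$ windows occur along this component in its direction. A piece with $j\ge s-1$ edges has $\rho^j\le1/2$, so $|\gamma_J|\le2\rho^j$ by (6). An end edge has $|\gamma_J|\le\rho/\epsilon$. Hence
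$$\prod_J|\gamma_J|\le\epsilon^{-2}\,2^{L/s}\rho^L .$$

By Lemma 2(a), a path with at most $t$ edges is determined by its ends. Recording every $t$-th vertex and the last one shows that $W$ has at most $K^{\lceil L/t\rceil+1}\le K^{3L/t}$ routes with $L$ edges. The same bound holds for cycles with a direction of travel. For each of these there are fewer than $q/2$ labels and at most $2^{L/s}$ sets of windows. The total contribution of the sets with one component is thus at most
$$q\,\epsilon^{-2}\sum_{t\le L\le K}\big(K^{3/t}\,4^{1/s}\rho\big)^L\le K^4\exp(-\epsilon t/2)=K^{-96}.$$
Here we used $K^{3/t}=\exp(3\epsilon/200)$, $4^{1/s}\le\exp(\epsilon/5)$ and $\rho\le\exp(-\epsilon)$.

A general admissible set is determined by its components, and its product factors over them. So all nonempty sets together contribute at most $\exp(K^{-96})-1<1$. Therefore (10) is nonnegative, and so is its average $\mathbb E[\mu\mid z_A]$.

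Finally, a single edge is a closure of its ends and contains no window. For it, (10) is the second condition in (3). ■

**Theorem 3.** There is an absolute constant $c_1$ such that, for all large $m$ and every integer $r\ge2$, the network $H$ has an $(r,\epsilon)$-pseudo-density with
$$\epsilon\le c_1\,\frac{\min\{r,\ \log(r\log m)\}}{\log m}.$$

**Proof.** Lemma 5 gives the first bound, and Lemma 10 gives the second. If the hypothesis $r<\ell/6$ or $\epsilon\le1/2$ fails, the corresponding bound is at least 1 for a suitable $c_1$, and the constant function satisfies it. ■

### 3.5. Arbitrary LP Relaxations

To pass to arbitrary relaxations we follow Kothari, Meka and Raghavendra (2017). Their theorem is stated for Boolean variables, while our $q$ grows with $m$. We therefore prove the form that we need.

Let $\Sigma=\mathbb Z_q^b$, where $B=q^b$ satisfies $m^{100}\le B\le m^{101}$. For $\eta,\eta'\in\Sigma$ put
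$$g(\eta,\eta')=\eta_1+\eta'_1+\sum_{i=2}^b\eta_i\eta'_i\in\mathbb Z_q .$$
For $x,y\in\Sigma^V$ let $z(x,y)=(g(x_v,y_v))_{v\in V}$. This vector is uniform when $x$ and $y$ are independent and uniform.

**Lemma 11.** Let $d\ge1$ be an integer, and let $\mu$ be a $(2d,\epsilon)$-pseudo-density. Obtain $\mu'$ by deleting from the Fourier expansion of $\mu$ in $z$ all terms that involve more than $2d$ coordinates. Then $\mu'$ is also a $(2d,\epsilon)$-pseudo-density, and for all $X,Y\subseteq\Sigma^V$,
$$\mathbb E_{x,y}\big[\mathbf 1_X(x)\,\mathbf 1_Y(y)\,\mu'(z(x,y))\big]\ge-m^{-6d}.$$

**Proof.** See Appendix.

We can now prove the main result.

**Theorem 4.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the $n$ sites be spaced arbitrarily, and let $k\ge1$ be real. Then every LP relaxation of size at most $n^k$ for the conserved 0–1 flow matrices has gap at least
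$$\frac{c\,\log n}{\min\{k,\ \log(k\log n)\}}.$$

**Proof.** Let $m=\lfloor n^{1/102}\rfloor$ and $d=\lceil26k\rceil$. Then $mB\le n\le m^{103}$, and the size $N$ of the relaxation satisfies $N\le m^{4d}$. Take $\mu$ and $\epsilon$ from Theorem 3 with $r=2d\le54k$, and take $\mu'$ from Lemma 11.

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Let $h(z)$ be the number of backward arcs of $H$ when $V$ is ordered lexicographically by $(z_v,v)$. An arc $e=(u,v)$ can be backward only if $\xi_e\ne0$ or $z_u=q-1$. Whether it is backward depends only on $z_u$ and $z_v$. Thus (3) gives
$$\mathbb E[h\mu']\le\theta-1,\qquad\text{where }\ \theta=21m\,(\epsilon+1/q)+1. \tag{11}$$

Give $mB$ of the stations the names $(v,\eta)\in V\times\Sigma$. For $x\in\Sigma^V$, let $F_x$ send one unit from $(u,x_u)$ to $(v,x_v)$ for every arc $(u,v)$ of $H$. This flow is conserved. By Lemmas 1 and 2(c), $Z^*(F_x)\ge Cm$.

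For $y\in\Sigma^V$, let $S_y$ place the named stations clockwise from site 1 in lexicographic order of $(g(\eta,y_v),v)$. Ties are broken arbitrarily, and the other stations come last. By Lemma 1,
$$Z(F_x,S_y)=C\,h(z(x,y)).$$

Suppose that $Z_P(F_x)\ge C\theta$ for every $x$. We use the factorization argument of Yannakakis (1991). By LP duality, $c_{F_x}-C\theta$ agrees on $P$ with a nonnegative constant plus a nonnegative combination of the $N$ slacks. Evaluating at $p(S_y)$ gives
$$h(z(x,y))-\theta=\sum_{i=0}^N a_i(x)\,b_i(y),\qquad a_i,b_i\ge0 .$$
Each summand is at most $21m$. It can therefore be written as $21m\,a(x)b(y)$, where $a$ and $b$ take values in $[0,1]$. Such a product $a(x)b(y)$ is an average of functions $\mathbf 1_X(x)\mathbf 1_Y(y)$, with $X$ and $Y$ upper level sets of $a$ and $b$.

Multiply the identity by $\mu'(z(x,y))$ and take expectations. By (11) and Lemma 11,
$$-1\ \ge\ \mathbb E[(h-\theta)\mu']\ \ge\ -21m\,(m^{4d}+1)\,m^{-6d}\ >\ -1,$$
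a contradiction.

Hence some $x$ has $Z_P(F_x)<C\theta$, and the gap is at least
$$\frac m\theta\ \ge\ \frac1{21\epsilon+22/\log m}.$$
The bound on $\epsilon$ in Theorem 3, with $r\le54k$ and $(\log n)/103\le\log m\le\log n$, completes the proof. ■

**Corollary 1.** Consider LP relaxations for any class of flow matrices that contains the conserved 0–1 matrices, at any spacing of the sites. This includes the ED-CLP.

(a) Every family of relaxations of polynomial size has gap $\Omega(\log n)$.

(b) Every family of size $\exp((\log n)^{O(1)})$ has gap $\Omega(\log n/\log\log n)$.

(c) If $n\ge n_0$ and $1\le\alpha<c\log n/\log\log n$, then a relaxation with gap at most $\alpha$ has size at least $\exp(n^{c/\alpha})$.

**Proof.** For (a) and (b), take $k$ constant or polylogarithmic. For (c), let $N'$ be the larger of the size and $n$, and write $N'=n^k$. Theorem 4 gives $\alpha\ge c\log n/\log\log N'$, so $N'\ge\exp(n^{c/\alpha})>n$. Thus $N'$ is the size. ■

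By Lemma 1, Theorem 4 and Corollary 1 also hold for the minimum feedback arc set problem on $n$ vertices. They hold even when it is restricted to unweighted digraphs in which in-degree equals out-degree at every vertex.

## 4. CONCLUSIONS

The relaxation $LP^*$ is not exact, and without flow conservation its bound can be too small by a factor of order $n$. With conserved flow its gap is $O(\log n\log\log n)$, while every polynomial-size relaxation with flow-independent constraints has gap $\Omega(\log n)$. Reducing the gap to a constant $\alpha$ takes $\exp(n^{\Omega(1/\alpha)})$ inequalities.

We have not closed the remaining factor of $\log\log n$, and we do not claim that the size bound in Corollary 1(c) is attained. The bounds are worst-case bounds. They do not cover semidefinite relaxations, or cutting planes that are selected after the flows are known.

## REFERENCES

- Afentakis, P. (1989) "A Loop Layout Design Problem for Flexible Manufacturing Systems," *International Journal of Flexible Manufacturing Systems*, 1.
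- Arora, S., Bollobás, B., Lovász, L. and Tourlakis, I. (2006) "Proving Integrality Gaps without Knowing the Linear Program," *Theory of Computing*, 2.
- Awerbuch, B., Goldberg, A. V., Luby, M. and Plotkin, S. A. (1989) "Network Decomposition and Locality in Distributed Computation," *Proceedings of FOCS*.
- Benabbas, S., Georgiou, K., Magen, A. and Tulsiani, M. (2012) "SDP Gaps from Pairwise Independence," *Theory of Computing*, 8.
- Bozer, Y. A. and Rim, S.-C. (1989) "Exact Solution Procedures for the Circular Layout Problem," Technical Report 89-33, University of Michigan.
- Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2013) "Approximate Constraint Satisfaction Requires Large LP Relaxations," arXiv:1309.0563.
- Charikar, M., Makarychev, K. and Makarychev, Y. (2009) "Integrality Gaps for Sherali–Adams Relaxations," *Proceedings of STOC*.
- Even, G., Naor, J., Schieber, B. and Sudan, M. (1998) "Approximating Minimum Feedback Sets and Multicuts in Directed Graphs," *Algorithmica*, 20.
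- Ghosh, M. and Tulsiani, M. (2016) "From Weak to Strong LP Gaps for All CSPs," arXiv:1608.00497.
- Göös, M., Pitassi, T. and Watson, T. (2017) "Query-to-Communication Lifting for BPP," *Proceedings of FOCS*.
- Grötschel, M., Jünger, M. and Reinelt, G. (1985) "Facets of the Linear Ordering Polytope," *Mathematical Programming*, 33.
- Guruswami, V., Manokaran, R. and Raghavendra, P. (2008) "Beating the Random Ordering Is Hard: Inapproximability of Maximum Acyclic Subgraph," *Proceedings of FOCS*.
- Hungerländer, P., Maier, K., Pachatz, V. and Truden, C. (2020) "Exact and Heuristic Approaches for a New Circular Layout Problem," *SN Applied Sciences*, 2.
- Kaibel, V. and Weltge, S. (2015) "A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially," *Discrete and Computational Geometry*, 53.
- Kothari, P. K., Meka, R. and Raghavendra, P. (2017) "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs," *Proceedings of STOC*; arXiv:1610.02704.
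- Liberatore, V. (2002) "Circular Arrangements," *Proceedings of ICALP*.
- Linial, N. (1992) "Locality in Distributed Graph Algorithms," *SIAM Journal on Computing*, 21.
- Maksimenko, A. N. (2017) "Boolean Quadric Polytopes Are Faces of Linear Ordering Polytopes," arXiv:1704.06170.
- Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015) "Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees," *Annals of Mathematics*, 182.
- Naor, J. and Schwartz, R. (2010) "The Directed Circular Arrangement Problem," *ACM Transactions on Algorithms*, 6.
- OpenAI (2026) "Constant-Factor Hardness of Directed Feedback Vertex Set," preprint, github.com/openai/math.
- Perrot, K. and Pham, T. V. (2013) "Feedback Arc Set Problem and NP-Hardness of Minimum Recurrent Configuration Problem of Chip-Firing Game on Directed Graphs," arXiv:1303.3708.
- Seymour, P. D. (1995) "Packing Directed Circuits Fractionally," *Combinatorica*, 15.
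- Yannakakis, M. (1991) "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, 43.

## Appendix

**Proof of Lemma 2.** Include each possible edge independently with probability $40/m$. Each of the following four events has probability tending to 1.

First, there are at most $21m$ edges.

Second, there are at most $m$ cycles with at most $3\ell$ edges. Their expected number is at most $\sum_{j\le3\ell}40^j\le2m^{0.15}$.

Third, every cut in (c) has at least $4m$ edges. Its mean is $(10-o(1))m$, so by the Chernoff bound it fails with probability at most $\exp(-m)$. There are at most $2^m$ such cuts.

Fourth, (b) holds. A violating subgraph has $v\le\sqrt m$ vertices and $v+j$ edges, where $j\ge1$ and $v<3\ell j$. The expected number of subgraphs with these parameters is at most
$$\binom mv\binom{\binom v2}{v+j}\Big(\frac{40}m\Big)^{v+j}\le148^v\Big(\frac{55v}m\Big)^j\le\big(55\,m^{0.15-0.5}\big)^j\le m^{-j/4}.$$
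The sum over $j$ and $v$ tends to 0.

Fix a graph for which all four events occur, and delete one edge from each short cycle. Each component of the remaining graph has an even number of vertices of odd degree. Pair them, and delete the symmetric difference of the paths that join the pairs in a spanning forest. This removes fewer than $m$ further edges and makes all degrees even. At most $2m$ edges were deleted in total, so (a), (b) and (c) hold. ■

**Proof of Lemma 6.** We combine a colour reduction in the manner of Linial (1992) with the ruling-set procedure of Awerbuch, Goldberg, Luby and Plotkin (1989).

Consider a route $v_0,\dots,v_L$. Its vertices are distinct integers between 1 and $m$. Give position $i$ the colour $(p,\ v_i\bmod p)$, where $p$ is the least prime that divides none of the differences $v_i-v_j$ with $0<|i-j|\le s$. Distinct positions within distance $s$ receive different colours.

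These differences have at most $2s\log_2m\le(\log m)^2$ prime factors in all, so $p\le(\log m)^3$ for large $m$. Thus there are at most $(\log m)^6\le2^\beta$ colours. Fix an encoding of them by distinct strings of $\beta$ bits, the same for all routes.

Initially all positions are alive. In round $b=1,\dots,\beta$, simultaneously remove every live position whose $b$-th bit is 1 and that lies within distance $s$ of a live position whose $b$-th bit is 0. The procedure has three properties.

1. Survivors are more than $s$ apart, since two survivors within distance $s$ would agree in every bit.
2. Every position is within distance $\beta s$ of a survivor, since a position removed in a round is within distance $s$ of one that outlasts that round.
3. By induction on $b$, the status of a position after round $b$ depends only on the vertices within distance $(b+1)s$ along the route. So its final status depends only on those within distance $t/2$.

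Call a route with $t$ edges a window if its midpoint survives when the procedure is run on it. By property 3, a subroute with $t$ edges of a longer route is a window exactly when its midpoint survives in the longer route. Property 1 now gives (a). In a route with $2t$ edges, property 2 gives a survivor within distance $\beta s<t/2$ of the midpoint, which proves (b). ■

**Proof of Lemma 11.** The deleted terms vanish under conditioning on any $2d$ coordinates, and they occur in conjugate pairs. So $\mu'$ is real and satisfies (3) with $r=2d$. Each remaining coefficient is a Fourier coefficient of a probability density, and has modulus at most 1. Since $q\le m$,
$$|\mu'|\le(mq)^{2d}\le m^{4d}. \tag{12}$$

We may assume that $X$ and $Y$ are nonempty. A *state* is a triple $(X',Y',I)$ in which $X',Y'\subseteq\Sigma^V$ are nonempty and each is constant on the coordinates in $I\subseteq V$. Call $X'$ *dense* if, for every $T\subseteq V\setminus I$, each value of $x_T$ occurs in at most a fraction $B^{-3|T|/4}$ of $X'$. The same definition applies to $Y'$. A state is *good* if $|I|\le d$ and both sets are dense.

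*1) The mean of $\mu'$ on a good state.* Let $(x,y)$ be uniform on $X'\times Y'$, and let $z=z(x,y)$. Then $z_I$ is constant.

For $a\ne0$, the $B\times B$ matrix $(\omega^{a\,g(\eta,\eta')})$ is the Kronecker product of a rank-one matrix of norm $q$ and a Fourier matrix of norm $q^{(b-1)/2}$. Its operator norm is therefore $\sqrt{qB}$. For a set $T$ of $j$ coordinates outside $I$, the probability vectors of $x_T$ and $y_T$ have Euclidean norm at most $B^{-3j/8}$. So a character $\chi$ of $z$ that involves exactly these coordinates satisfies
$$|\mathbb E\chi(z)|\le(qB)^{j/2}B^{-3j/4}\le m^{-24j}.$$
There are at most $m^{2j}$ characters that involve exactly $j$ coordinates.

Substitute the constant $z_I$ into $\mu'$, and expand the result in the characters of the other coordinates. Let $\nu_0\ge0$ be the constant term. By (3), the coefficient of a character with $j\le d$ has modulus at most $\nu_0$, because $|I|+j\le2d$. By (12), every other coefficient has modulus at most $m^{4d}$. The mean of $\mu'(z)$ on the state is thus at least
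$$\nu_0\Big(1-\sum_{j\ge1}m^{-22j}\Big)-m^{4d}\sum_{j>d}m^{-22j}\ \ge\ -m^{-18d}. \tag{13}$$

*2) A refinement step.* We use the density-restoring partition of Göös, Pitassi and Watson (2017). Given a state $(X',Y',I)$, split $X'$ as follows. Let $R$ be the part of $X'$ not yet assigned. Choose an inclusion-maximal set $T\subseteq V\setminus I$, possibly empty, such that some value of $x_T$ occurs in at least a fraction $B^{-3|T|/4}$ of $R$. The elements of $R$ with that value form the next part $X''$. Repeat until $X'$ is exhausted.

For each part $X''$, split $Y'$ into sets $Y''$ according to the value of $y_T$. The new states $(X'',Y'',I\cup T)$ partition $X'\times Y'$. By the maximality of $T$, each $X''$ is dense in its new state.

Define the potential
$$\Psi(X',Y',I)=B^{|I|/8}\left(\frac{B^{2(m-|I|)}}{|X'|\,|Y'|}\right)^{1/2}\ \ge\ B^{|I|/8}.$$
Let $p_i=|R|/|X'|$ at the moment when the $i$-th part is chosen. On passing to a new state formed from that part, $\Psi$ is multiplied by at most
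$$p_i^{-1/2}\left(\frac{B^{-|T|}\,|Y'|}{|Y''|}\right)^{1/2}.$$
Choose the new state by drawing a uniform point of $X'\times Y'$. Given $i$, the second factor has mean at most 1 by the Cauchy–Schwarz inequality, since there are at most $B^{|T|}$ sets $Y''$. With $p_{i+1}=0$ after the last part, the first factor has mean
$$\sum_i(p_i-p_{i+1})\,p_i^{-1/2}\le\int_0^1p^{-1/2}\,dp=2 .$$
So one step at most doubles the expected potential.

*3) The full partition.* Start from $(X,Y,\emptyset)$ and apply the step repeatedly, exchanging the roles of the two sets each time. Stop a branch when $|I|>d$, and call its state *bad*. Also stop when a step other than the first has $T=\emptyset$. In that case one set has just been made dense, while the other was made dense by the preceding step and has not changed. The state is then good.

Every branch stops within $d+2$ steps. Let $\delta=|X||Y|/B^{2m}\le1$. The initial potential is $\delta^{-1/2}$, and a bad state has potential at least $B^{(d+1)/8}\ge m^{12(d+1)}$. By Markov's inequality, the bad states cover at most a fraction
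$$\delta\cdot2^{d+2}\,\delta^{-1/2}\,m^{-12(d+1)}\le m^{-11d}$$
of $\Sigma^V\times\Sigma^V$. By (12), they contribute at least $-m^{-7d}$ to the expectation in the lemma. By (13), the good states contribute at least $-m^{-18d}$. The total is at least $-m^{-6d}$. ■
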